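\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{The Reflexivity Threshold: A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When several learners retrain on data that their own models influence, the feedback among them is bounded by a nonnegative matrix $\Gamma$. Mahrous and Di Pietro proved that retraining converges geometrically, with bounded cumulative excess loss, when $\rho(\Gamma)<1$. They also gave noisy instances with $\rho(\Gamma)=1+\varepsilon$ on which every local-information learner has linear excess loss for order $1/\varepsilon$ rounds. We give a short proof of both statements. The main observation is that, once the known feedback is subtracted, the excess loss of an entire run is half the squared error of a single estimate of a Gaussian mean. The lower bound then follows from the parallelogram law, without information theory or any computation of equilibria. It holds for every feedback matrix, with a better constant. For the upper bound, the intermediate value theorem takes the place of Perron--Frobenius theory.
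\end{abstract}

\section{Introduction}
\label{sec:intro}

A deployed predictor can alter the data on which its successor is trained. If several predictors share an environment, each one also alters the training problems of the others, and one would like to know when their retraining settles down.

Mahrous and Di Pietro~\cite{MD} study this question through the \emph{reflexivity matrix} $\Gamma$, whose $(i,j)$ entry bounds the effect of agent $j$'s deployment on agent $i$'s best response. Their main result has two sides. If the spectral radius $\rho(\Gamma)$ is less than one, retraining is a contraction in a weighted norm, converges to a unique equilibrium, and has bounded cumulative excess loss \cite[Theorem~4, Corollaries~5 and~6]{MD}. In a Gaussian family with $\rho(\Gamma)=1+\varepsilon$ and signal amplitude $\Delta$, every decentralized learner has worst-case expected excess loss at least $c_1\Delta^2T$ for all $T\le c_0/\varepsilon$ \cite[Theorem~8]{MD}.

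The lower bound has the longer proof. That proof bounds the Kullback--Leibler divergence between two adaptive trajectories by the chain rule, and turns this into a testing bound by Pinsker's inequality. It then locates the two equilibria, decodes each action to the nearer one, and evaluates the cost of a decoding error along an eigenvector of $\Gamma$. All of these steps can be avoided. The feedback term $\Gamma w_t$ is known to anyone who sees the actions, so it can be subtracted from both the observation and the action. What is left is a static estimation problem.

\paragraph{Contributions.}
First, we prove the lower bound by this change of variables and one integral inequality (Theorem~\ref{thm:lower}). At the original value $c_0=1/2$ we get $c_1=2/5$, where the estimates of~\cite{MD} give $3/16$ and no constant above $1/2$ is possible. Second, the same proof works for every $\Gamma$, which shows that the obstruction is caused by the observation noise. Third, we prove the subcritical side without Perron's theorem, without perturbing reducible matrices, and with a single estimate for all rounds of the excess loss (Theorem~\ref{thm:contraction} and Corollary~\ref{cor:loss}). This last simplification is more modest and uses classical ideas. No result of~\cite{MD} is assumed.

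\section{Related Work}
\label{sec:related}

The theorem, the model and the hard family are due to~\cite{MD}, and we know of no other proof of the full result. The tools used below have the following sources.

\paragraph{Performative prediction.}
Perdomo et al.~\cite{PZMH} introduced the framework and proved that retraining contracts for one agent. The gradient comparison in our proof of Theorem~\ref{thm:contraction} is their argument, in the blockwise form of \cite[Theorem~2]{MD}. The hard instances are location families, meaning that the deployment shifts the data linearly. Miller et al.~\cite{MPZ} and Jagadeesan et al.~\cite{JZM} use this structure to design algorithms. Subtracting the known effect of one's own input is also a standard step in linear stochastic control.

\paragraph{Multi-agent performativity.}
Narang et al.~\cite{NFDFR} proved convergence for several agents under a scalar condition on the sensitivities. Wang et al.~\cite{WYW} found a spectral condition in a linear-quadratic network model. The matrix condition of~\cite{MD} covers general strongly convex losses.

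\paragraph{Spectral methods and lower bounds.}
Contraction in a weighted maximum norm is a classical technique~\cite{BT}. It is applied to best responses in games by Scutari et al.~\cite{SFPP} and by Bracale and Michailidis~\cite{BM}, among others. Lemma~\ref{lem:weights} is a standard fact about M-matrices~\cite{BP}, and we regard its proof by continuity as folklore. Bounding a risk by the overlap of two densities is the two-point method of Ziv and Zakai~\cite{ZZ} and Le Cam~\cite{LC}. The form we need, with its evaluation for Gaussians, appears in Merhav \cite[Theorem~1 and Example~4]{Mer}; we reprove it in place. What we add is the observation that the whole interactive problem of~\cite{MD} reduces to one application of this static inequality.

\section{Model}
\label{sec:model}

We keep the setting of~\cite{MD}. Agent $i\in\{1,\dots,k\}$ deploys $w_i\in\R^{d_i}$, with no constraint. The profile $w=(w_1,\dots,w_k)$ determines a data distribution $D(w)$. Given a loss $\ell_i$, the risk and the best response of agent $i$ are
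\[
F_i(u;w):=\E_{z\sim D(w)}[\ell_i(u;z)],
\qquad
B_i(w):=\argmin_{u\in\R^{d_i}}F_i(u;w).
\]
\emph{Repeated retraining} is the iteration $w_{t+1}=B(w_t)$ of $B:=(B_1,\dots,B_k)$. A fixed point of $B$ is a \emph{performatively stable equilibrium}. The \emph{cumulative excess loss} of any sequence of profiles is
\begin{equation}
\label{eq:reg}
\Reg_T:=\sum_{t=0}^{T-1}\sum_{i=1}^k\Big(F_i(w_{i,t};w_t)-F_i(B_i(w_t);w_t)\Big).
\end{equation}

\paragraph{Main assumptions.}
Gradients are taken in the first argument, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}[Strong convexity]
\label{ass:sc}
Each $F_i(\cdot\,;w)$ is continuously differentiable and $\mu_i$-strongly convex, where $\mu_i>0$ does not depend on $w$.
\end{assumption}

\begin{assumption}[Gradient sensitivity]
\label{ass:gs}
There are constants $a_{ij}\ge0$ with
\[
\|\nabla F_i(u;w)-\nabla F_i(u;w')\|\le\sum_{j}a_{ij}\|w_j-w'_j\|
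\qquad\text{for all } i,u,w,w'.
\]
\end{assumption}

The reflexivity matrix has entries $\Gamma_{ij}:=a_{ij}/\mu_i$. Inequalities between vectors are entrywise, and $\one$ is the all-ones vector. For $q\in\R^k$ with positive entries we put $\|x\|_q:=\max_i\|x_i\|/q_i$.

\section{The Reduction: From the Spectral Radius to Weights}
\label{sec:reduction}

The spectral hypothesis is used once, to choose the weights $q$. All we need from it is that certain matrices are invertible.

\begin{lemma}[Positive weights]
\label{lem:weights}
If $\Gamma$ is nonnegative and $\alpha>\rho(\Gamma)$, then $q:=(I-\Gamma/\alpha)^{-1}\one$ has positive entries and satisfies $\Gamma q\le\alpha q$.
\end{lemma}

\begin{proof}
For $0\le s\le1/\alpha$, the number $1$ is not an eigenvalue of $s\Gamma$, so $q(s):=(I-s\Gamma)^{-1}\one$ is defined and continuous in $s$. Since $q(s)=\one+s\Gamma q(s)$, the inequality $q(s)\ge0$ forces $q(s)\ge\one$. Hence $\min_iq_i(s)$ is never zero. It equals $1$ at $s=0$, so it is positive at $s=1/\alpha$. There, $\Gamma q=\alpha(q-\one)\le\alpha q$.
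\end{proof}

\section{Subcritical Regime: Convergence and Excess Loss}
\label{sec:subcritical}

With these weights, contraction is one chain of inequalities.

\begin{theorem}[Contraction]
\label{thm:contraction}
Let Assumptions~\ref{ass:sc} and~\ref{ass:gs} hold, and let $\rho(\Gamma)<1$. Take any $\alpha\in(\rho(\Gamma),1)$, and take $q$ from Lemma~\ref{lem:weights}. Then
\[
\|B(w)-B(w')\|_q\le\alpha\|w-w'\|_q
\qquad\text{for all } w,w'.
\]
\end{theorem}

\begin{proof}
Put $u:=B_i(w)$ and $u':=B_i(w')$, so that $\nabla F_i(u;w)=0=\nabla F_i(u';w')$. Strong convexity, Assumption~\ref{ass:gs} and $\Gamma q\le\alpha q$ give, in turn,
\begin{align*}
\mu_i\|u'-u\|
&\le\|\nabla F_i(u';w)-\nabla F_i(u;w)\|
=\|\nabla F_i(u';w)-\nabla F_i(u';w')\|\\
&\le\sum_ja_{ij}q_j\,\|w-w'\|_q
\le\mu_iq_i\,\alpha\|w-w'\|_q.
\end{align*}
Now divide by $\mu_iq_i$ and maximize over $i$.
\end{proof}

\begin{corollary}[Convergence and bounded excess loss]
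\label{cor:loss}
In the setting of Theorem~\ref{thm:contraction}, there is exactly one performatively stable equilibrium $w^\star$, and repeated retraining from any $w_0$ satisfies
\[
\|w_t-w^\star\|_q\le\alpha^t\|w_0-w^\star\|_q
\qquad\text{for all } t\ge0.
\]
If in addition each $F_i(\cdot\,;w)$ is $L_i$-smooth, then
\[
\Reg_T\le\frac{2\sum_iL_iq_i^2}{1-\alpha^2}\,\|w_0-w^\star\|_q^2
\qquad\text{for all } T\ge1.
\]
\end{corollary}

\begin{proof}
A contraction of a finite-dimensional normed space has a unique fixed point (Banach), and iterating the contraction gives the first bound. By the triangle inequality, $\|w_t-w_{t+1}\|_q\le2\alpha^t\|w_0-w^\star\|_q$. Since $w_{i,t+1}$ minimizes the $L_i$-smooth function $F_i(\cdot\,;w_t)$, the $(t,i)$ term of~\eqref{eq:reg} is at most
\[
\tfrac12L_i\|w_{i,t}-w_{i,t+1}\|^2\le2L_iq_i^2\,\alpha^{2t}\|w_0-w^\star\|_q^2.
\]
Sum over $i$ and $t$.
\end{proof}

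\section{Supercritical Regime}
\label{sec:lower}

The agents now receive noisy observations in place of exact best responses. We describe the instances for an arbitrary matrix and noise level, since the proof needs no particular choice.

\paragraph{Hard family.}
Fix a nonnegative $k\times k$ matrix $\Gamma$, a unit vector $v\in\R^k$, and numbers $\Delta,\sigma>0$. Each agent has a scalar action and the loss $\ell_i(u;y)=\frac12(u-y_i)^2$. A sign $\nu\in\{-1,+1\}$ is hidden from the agents. Deploying $w_t$ produces the observation
\begin{equation}
\label{eq:obs}
Y_t=\nu\Delta v+\Gamma w_t+\xi_t,
\qquad
\xi_0,\xi_1,\dots\ \text{independent } \mathcal N(0,\sigma^2I_k).
\end{equation}
Thus $F_i(u;w)=\frac12\big(u-\nu\Delta v_i-(\Gamma w)_i\big)^2+\frac12\sigma^2$, and the reflexivity matrix is $\Gamma$. The minimum of $F_i(\cdot\,;w)$ is $\frac12\sigma^2$ for every $w$, so in environment $\nu$ the excess loss~\eqref{eq:reg} is
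\begin{equation}
\label{eq:quad}
\Reg_T^\nu=\frac12\sum_{t=0}^{T-1}\|w_t-\Gamma w_t-\nu\Delta v\|^2.
\end{equation}

The supercritical family of~\cite{MD} is the special case
\begin{equation}
\label{eq:family}
\Gamma=(1+\varepsilon)vv^\top,\qquad v\ge0,\qquad\sigma^2=8\Delta^2/\varepsilon,\qquad0<\varepsilon\le1,
\end{equation}
for which $\rho(\Gamma)=1+\varepsilon$. There the lower bound is stated against the risk $F_i(w_i^\star;w^\star)$ at equilibrium. This risk also equals $\frac12\sigma^2$, because $w_i^\star=B_i(w^\star)$. So~\eqref{eq:quad} is the excess loss for that comparator too.

\begin{definition}[Learner]
\label{def:learner}
A \emph{learner} plays $w_t=A_t(Y_0,\dots,Y_{t-1},U)$, where the maps $A_t$ are measurable and the random seed $U$ is independent of the noise. The maps and the law of $U$ may depend on $\Gamma,v,\Delta,\sigma$ and the horizon, but not on $\nu$.
\end{definition}

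In a \emph{decentralized local-information learner}~\cite[Definition~7]{MD}, agent $i$ uses only its own past actions, its own random seeds, and coordinate $i$ of the past observations. This is a special case: collect all seeds in $U$ and substitute for the past actions recursively. Below, $\Phi$ is the standard normal distribution function.

\begin{theorem}[Linear lower bound]
\label{thm:lower}
In the model~\eqref{eq:obs}, for every learner and every $T\ge1$,
\begin{equation}
\label{eq:lower}
\max_{\nu}\E_\nu\big[\Reg_T^\nu\big]
\;\ge\;
\frac12\E_+\big[\Reg_T^+\big]+\frac12\E_-\big[\Reg_T^-\big]
\;\ge\;
\Delta^2T\;\Phi\big(-\Delta\sqrt T/\sigma\big).
\end{equation}
In the family~\eqref{eq:family}, the right side is at least $\frac25\Delta^2T$ for every $T\le1/(2\varepsilon)$.
\end{theorem}

\begin{proof}
Subtract the feedback and stack the rounds into three vectors in $\R^{kT}$:
\[
Z:=(Y_t-\Gamma w_t)_{t<T},\qquad
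X:=(w_t-\Gamma w_t)_{t<T},\qquad
m:=(\Delta v)_{t<T}.
\]
Then $\|m\|^2=\Delta^2T$, and \eqref{eq:obs} and~\eqref{eq:quad} say that
\[
Z\sim\mathcal N(\nu m,\sigma^2I),
\qquad
\Reg_T^\nu=\tfrac12\|X-\nu m\|^2.
\]
The seed $U$ is independent of $Z$ and has the same law in both environments, so we may condition on it. Because $Y_t=Z_t+\Gamma w_t$, induction on $t$ shows that $X=x(Z)$ for a measurable map $x$ that does not depend on $\nu$.

Let $p_\pm$ be the density of $\mathcal N(\pm m,\sigma^2I)$. The parallelogram law gives $\|x-m\|^2+\|x+m\|^2\ge2\|m\|^2$, so the average in~\eqref{eq:lower} equals
\[
\frac14\int\Big(\|x(z)-m\|^2p_+(z)+\|x(z)+m\|^2p_-(z)\Big)\,dz
\;\ge\;
\frac{\|m\|^2}{2}\int\min\{p_+(z),p_-(z)\}\,dz.
\]
The smaller density is $p_+$ on the half-space $\langle z,m\rangle\le0$ and $p_-$ on its complement. Each of the two pieces has mass $\Phi(-\|m\|/\sigma)$, which proves~\eqref{eq:lower}.

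In the family~\eqref{eq:family} with $T\le1/(2\varepsilon)$, we have $\Delta\sqrt T/\sigma=\sqrt{\varepsilon T/8}\le\frac14$, and $\Phi(-\frac14)\ge\frac12-\frac1{4\sqrt{2\pi}}>\frac25$.
\end{proof}

This gives \cite[Theorem~8]{MD} with $c_0=1/2$ and $c_1=2/5$, and completes the proof of both sides of the result.

\section{Discussion}
\label{sec:discussion}

\paragraph{Why the proof is shorter.}
The law of $Z$ does not depend on the learner, so there is no adaptive experiment to analyze round by round. The loss is the squared error of $X$, so there is no need to pass through the distance from $w_t$ to an equilibrium. In~\cite{MD}, that passage produces a factor $1/\varepsilon$ from the separation of the equilibria and a factor $\varepsilon$ from $I-\Gamma$, and the two cancel. In the variable $X$ neither factor appears.

\paragraph{Constants.}
By~\eqref{eq:lower}, every $c_0>0$ is admissible, with $c_1=\Phi(-\sqrt{c_0/8})$. The decentralized learner that always plays $w_t=0$ has excess loss exactly $\frac12\Delta^2T$. Hence $c_1$ cannot exceed $1/2$, and~\eqref{eq:lower} is asymptotically sharp as $\Delta\sqrt T/\sigma\to0$.

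\paragraph{Interpretation and limitations.}
The right side of~\eqref{eq:lower} does not involve $\Gamma$. With the noise level $\sigma^2=8\Delta^2/\varepsilon$, the same linear bound therefore holds on the same horizon for subcritical matrices, including $\Gamma=0$. This is consistent with Corollary~\ref{cor:loss}, because computing an exact best response requires knowing $\nu$. Mahrous and Di Pietro already note that their two sides assume different information, and that their lower bound extends to centralized learners. The present proof shows in addition that the horizon $1/\varepsilon$ comes from the choice of $\sigma$. The lower bound alone thus does not separate $\rho(\Gamma)<1$ from $\rho(\Gamma)>1$ under a common observation model, and we do not prove such a separation here.

\end{document}
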